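# CONTROL BEYOND THE OBSERVED HORIZON FOR UNKNOWN SYMMETRIC AND SECTORIAL LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a horizon $T$ must be observed in order to control an unknown symmetric linear dynamical system with a hidden state, bounded inputs, Gaussian observation noise and no process noise. The hidden dimension is arbitrary, and no spectral gap is assumed. If the gains of the system's modes have a bounded sum, no resets are needed. The minimax regret on a single trajectory, against the optimal input sequence, is then $\Theta(T/\log T)$ for the standard quadratic cost, and $\Theta(T\log\log T/\log T)$ for worst-case known convex Lipschitz costs. If only the norms of the system matrices and initial state are bounded, we find a sharp threshold for the length of training rollouts. For the standard quadratic cost and $n$ inputs, $2n+2$ rollouts of length $\alpha T$ yield a near-optimal input sequence when $\alpha>\sqrt3/2$, and $T^{o(1)}$ rollouts do not when $\alpha<\sqrt3/2$. Both results extend, with matching bounds, to diagonalizable systems with sectorial spectrum. Our algorithms run in polynomial time.

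## 1 Introduction

An agent that acts for $T$ steps must anticipate consequences that arrive up to $T$ steps later. Guarantees in reinforcement learning usually supply this knowledge in one of two ways. Either the agent rehearses complete episodes, or the environment forgets its past in far fewer than $T$ steps. In both cases the agent observes every time scale that it plans for.

Linear control follows the same pattern. Arora et al. (2018) showed that an unknown linear dynamical system (LDS) with a symmetric transition matrix can be controlled with no dependence on its hidden dimension or spectral gap. Their algorithm resets the system many times and runs it for the full horizon each time. Algorithms for a single trajectory typically pay a polynomial in the inverse gap, and their bounds are vacuous when the slowest time constant is comparable to $T$.

In this paper we show that symmetry lets an agent plan for time scales that it has never observed, and we determine how far this goes. The impulse response of a symmetric system is an analytic function of time, up to alternating signs. A precise estimate of its beginning therefore gives a rough estimate of the rest.

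### 1.1 Our results

We consider systems
$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t+\eta_t,$$
with inputs in the unit ball of $\mathbb R^n$ and Gaussian noise $\eta_t$. The matrices and $h_1$ are unknown, and the costs are known. The *gain* of the system is the sum, over its modes, of the output that bounded inputs can build up in $T$ steps (Definition 2.2). Table 1 compares the guarantees.

| Method | Interaction | Guarantee | Assumptions |
|---|---|---|---|
| Arora et al. (2018) | $\tilde O(L^2/\varepsilon^2)$ rollouts of length $T$ | average cost within $\varepsilon$, for inputs of total energy $L^2$ | symmetric, bounded norms |
| Simchowitz et al. (2020); Mussi et al. (2023) | one trajectory | regret $\tilde O(\sqrt T)$ or $\tilde O(T^{2/3})$, times $\mathrm{poly}(1/\text{gap})$ | spectral gap |
| Theorem 2.3 | one trajectory | regret $\Theta(T/\log T)$ | symmetric, bounded gain |
| Theorem 2.4 | $2n+2$ rollouts of length $0.87\,T$ | average cost within $T^{-c}$ | symmetric, bounded norms |

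Table 1: Guarantees for unknown systems. Only the second row allows process noise. The other rows are stated for quadratic cost.

**Theorem 1.1 (Control beyond the observed horizon; informal).** *Consider symmetric systems with $\|A\|_{\rm op}\le1$, no process noise, and cost $\|y_t\|^2+\|x_t\|^2$.*

1. *If the gain and the modal weights of the initial state are bounded, the minimax regret on one trajectory is $\Theta(T/\log T)$.*
2. *If instead $B,C,D,h_1$ have bounded norms, the critical length of rollouts from which a near-optimal input sequence can be learned is $\frac{\sqrt3}{2}T$. This holds for any number of rollouts between $2n+2$ and $T^{o(1)}$.*

If the logarithms of the eigenvalues lie in a sector of half-angle $\theta$, the factors $1/\log T$ and $\sqrt3/2$ are raised to the power $1-2\theta/\pi$, under the corresponding gain bounds. This interpolates between symmetric systems and general ones, for which regret is linear.

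### 1.2 Related work

**Spectral filtering.** Hazan et al. (2017) predict symmetric systems with regret $\tilde O(\sqrt T)$ and no gap; see Marsden & Hazan (2026) for asymmetric systems. Brahmbhatt et al. (2025) use spectral filters to control *known* systems, with regret polynomial in the inverse gap. Our lower bound shows that gap-free polynomial savings in regret do not carry over from prediction to optimal control of unknown systems.

**Control from rollouts.** Arora et al. (2018) and Tu et al. (2017) use experiments at least as long as the response being estimated. Peregudin & Dinh (2026) study the duration of experiments needed to robustly stabilize slow plants.

**Control on one trajectory.** Hazan et al. (2020), Lale et al. (2020) and Simchowitz et al. (2020) handle disturbances, and assume a stability margin. So do Mussi et al. (2023), whose lower bound, in a model with state noise, becomes linear at gap $1/T$. Khosravi et al. (2023) study bandits with one deterministically evolving scalar state.

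**Extrapolation.** The closest mathematical work is by Brown & Grabovsky (2024). They prove that a completely monotone function known to accuracy $\delta$ on $[0,1]$ is determined at $x>1$ to accuracy about $\delta^{(2/\pi)\arcsin(1/x)}$. That exponent underlies our thresholds, and our hard instances mimic the asymptotics of their eigenfunctions. Orlitsky et al. (2016) extrapolate by a logarithmic factor in the unseen species problem. Our estimator is a form of the atomic-norm method of Shah et al. (2012).

Control requires three further ingredients. We must separate the forced response from an unknown initial state while controlling. We must show that model errors in the far future barely affect early decisions. Finally, we need bounded hard instances at the exact threshold.

## 2 Statement of main theorems

We begin with the model. Unmarked norms are Euclidean or Frobenius.

**Definition 2.1 (Linear dynamical system).** *An LDS maps inputs $x_1,\dots,x_T$ in the unit ball of $\mathbb R^n$ to observations in $\mathbb R^m$ by*
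$$h_{t+1}=Ah_t+Bx_t,\qquad \bar y_t=Ch_t+Dx_t,\qquad y_t=\bar y_t+\eta_t .$$
*Here $h_1$ is fixed, the $\eta_t\sim\mathcal N(0,\Sigma)$ are independent, $\Sigma\preccurlyeq\sigma^2I$, and $x_t$ is chosen before $y_t$ is seen. The total cost is $J(x)=\sum_t\mathsf{cost}_t(\bar y_t,x_t)$, and the regret is $\mathbb EJ(x)-\min J$.*

We write $\bar y=z+Gx$, where
$$z_t=CA^{t-1}h_1,\qquad (Gx)_t=\sum_{0\le u<t}g_ux_{t-u},\qquad g_0=D,\qquad g_u=CA^{u-1}B .$$
No feedback policy does better than $\min J$, even if it knows the system. For the quadratic cost $\bar y_t^\top Q\bar y_t+x_t^\top Rx_t$, charging $y_t$ in place of $\bar y_t$ adds the same constant to every expected cost.

**Definition 2.2 (Sectorial systems).** *For $0\le\theta\le\pi/2$, let $\Lambda_\theta=\{0,1\}\cup\{e^{-s}:|\arg s|\le\theta\}$. Let $w(\lambda)=\sum_{t=0}^{T-1}|\lambda|^t$. The class $\mathcal S_\theta(\Gamma)$ consists of the systems, of any hidden dimension, for which $A$ is diagonalizable with eigenvalues in $\pm\Lambda_\theta$ and spectral projectors $\Pi_\lambda$ satisfying*
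$$\|D\|+\sum_\lambda w(\lambda)\|C\Pi_\lambda B\|\le\Gamma,\qquad\sum_\lambda\|C\Pi_\lambda h_1\|\le1 .$$
*The first left-hand side is the gain. We set $q=1-2\theta/\pi$ and, for $\theta<\pi/2$, $p=1/q$.*

Throughout, $m,n,Q,R$ and $\sigma>0$ are fixed, and $T$ is large. The algorithms know $T,\theta,\Gamma$ and the costs. Constants, including those in $\lesssim$, depend only on the fixed parameters. The constant $c>0$ may change from line to line.

**Theorem 2.3 (One trajectory).** *Fix $\theta<\pi/2$ and $\Gamma\ge1$. The following hold in the worst case over $\mathcal S_\theta(\Gamma)$.*

*(a) For quadratic costs with $Q\succcurlyeq0$ and $R\succ0$, Algorithm 1 has regret $O(T/(\log T)^q)$. For $Q=I$ and $R=I$, every algorithm has regret $\Omega(T/(\log T)^q)$.*

*(b) For any known sequence of convex costs that are 1-Lipschitz in each argument, some algorithm has regret $O\big(T(\log\log T/\log T)^q\big)$. For some such sequence, every algorithm has regret of at least this order.*

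*Both algorithms run in time polynomial in $T$.*

**Theorem 2.4 (Rollout length).** *Fix $\theta<\pi/2$ and $\alpha,\gamma\in(0,1]$. Let $\Gamma=\Theta(T^\gamma)$ and*
$$\alpha^*=\Big(\sin\frac{\pi\gamma}{1+2\gamma}\Big)^q .$$

*(a) Let $\alpha>\alpha^*$ and let the cost be quadratic with $Q,R\succcurlyeq0$. A polynomial-time algorithm uses $2n+2$ rollouts of length at most $\alpha T$ and, on every system in $\mathcal S_\theta(\Gamma)$, outputs $\hat x$ with $J(\hat x)\le\min J+T^{1-c}$ with probability at least $1-1/T$.*

*(b) Let $\alpha<\alpha^*$, $Q=I$ and $R=I$. Every algorithm that outputs an input sequence $\hat x$ after $T^{o(1)}$ adaptive rollouts of length at most $\alpha T$ has $\mathbb EJ(\hat x)\ge\min J+cT$ on some system in $\mathcal S_\theta(\Gamma)$.*

**Proposition 2.5.** *For $Q=I$ and $R=I$, every algorithm has worst-case single-trajectory regret $\Omega(T)$ on $\mathcal S_{\pi/2}(1)$, and also on $\mathcal S_0(T^\gamma)$ for each fixed $\gamma\in(0,1]$.*

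Two cases explain the normalization. Suppose first that $m=n=1$, $0\preccurlyeq A\preccurlyeq I$, $C=B^\top$ and $D\ge0$, as in heat conduction with a collocated heater and sensor. Then the gain is the step response $g_0+\dots+g_T$, and Theorem 2.3 applies when it is bounded, however slow the system is.

Next, a symmetric system with $\|A\|_{\rm op},\|B\|,\|C\|,\|D\|,\|h_1\|\le1$ lies in $\mathcal S_0(T+1)$, by Cauchy–Schwarz. This is the setting of Arora et al. (2018), and there $\alpha^*=\sqrt3/2$. Our hard instances for this case obey the same norm bounds.

We now prepare the algorithms. Merging consecutive pairs of steps removes the eigenvalues in $-\Lambda_\theta$ and doubles $m$ and $n$ (Appendix A). **For all upper bounds we work with the merged system.** Its eigenvalues lie in $\Lambda_\theta$, and the two bounds in Definition 2.2 become $3\Gamma$ and $2$. Its input set $\mathcal X$ is compact and convex, and contains $0,e_1,\dots,e_n$.

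A *model* is a pair
$$\hat z_t=\operatorname{Re}\sum_\lambda b_\lambda\lambda^{t-1},\qquad\hat g_0=\hat D,\qquad\hat g_u=\operatorname{Re}\sum_\lambda M_\lambda\lambda^{u-1},$$
where $\lambda$ ranges over a $T^{-8}$-net of $\Lambda_\theta$, $\sum\|b_\lambda\|\le2$ and $\|\hat D\|+\sum w(\lambda)\|M_\lambda\|\le4\Gamma$. To *fit* a model is to minimize its total squared residual on all data so far, to additive accuracy 1. This is a convex program of polynomial size. The model's *plan* is a minimizer $\hat x\in\mathcal X^T$ of its cost $\hat J$ over the whole horizon.

We use two exploration signals, each applied to $i=1,\dots,n$ in turn.

- The *impulse probe* repeats the following block $\lceil T^{1/2}\rceil$ times: $\lceil T^{3/8}\rceil$ zeros, $e_i$, and $\lceil T^{3/8}\rceil$ zeros.
- The *step probe of width $\ell$* plays $\ell$ zeros and then $\ell$ copies of $e_i$.

---

**Algorithm 1: Quadratic control on one trajectory**

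Let $L_0$ and $K$ be the least powers of two above $T/(\log T)^q$ and $(\log\log T)^2$. Let $k=K^6$.

1. For $t\le L_0$, play the impulse probe, then the step probe of width $\lfloor L_0/4n\rfloor$, then zeros.
2. For $L=L_0,2L_0,4L_0,\dots,KL_0/2$:
   - Fit a model and compute its plan $\hat x$.
   - Let $\bar x_t$ be the average of $\hat x$ over the $L/K^2$ steps ending at $t$, interpolated linearly. Let $P$ be its Bernstein polynomial of degree $k$ on $[L,2L]$.
   - Let $\rho$ be the step probe of width $\lfloor L/4n\rfloor$, started at time $3L/2+1$ and zero elsewhere. With $b=\lfloor L/(2k+2)\rfloor$, set $\xi_t=8^{-(k+1)}\sum_{i\ge0}\binom{i+k}{k}\rho_{t-ib}$.
   - For $L<t\le2L$, play $x_t=(1-1/K)P(t)+\xi_t/K$.
3. Fit a model once more, and follow its plan for $t>KL_0$.

---

The algorithm controls with a polynomial because finite differences annihilate polynomials. Differencing the data will remove the control signal and leave only the probe.

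## 3 Proof of main theorems

The theorems follow from three lemmas, proved in Subsections 3.1–3.3. For a model, write $\Delta z=\hat z-z$, $\Delta g=\hat g-g$ and
$$\mathrm{err}=\sum_{0\le u<T}\|\Delta g_u\|+\max_{\sqrt T<t\le T}\|\Delta z_t\| .$$
Note that $\|\Delta z_t\|\le4$ for every $t$.

**Lemma 3.1 (Learning dynamics).** *Each of the following holds with probability at least $1-1/T$.*

*(i) Let $\Gamma=O(1)$ and $L_0\lesssim\ell\le T/4n$. After the impulse probe and a step probe of width $\ell$, the fit has $\mathrm{err}\lesssim\exp(-c(\ell/T)^p\log T)$.*

*(ii) Let $\Gamma=O(1)$. For every $j$, the fit of Algorithm 1 at time $2^jL_0$ has $\mathrm{err}\lesssim\exp(-c2^j)$.*

*(iii) In the setting of Theorem 2.4(a), run rollouts of length $\lfloor\alpha T\rfloor$ with the constant inputs $0,e_1,\dots,e_n$, and one rollout with the impulse probe. The fit has $\mathrm{err}\le T^{-c}$.*

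**Lemma 3.2 (Local robustness).** *Let $\Gamma=O(1)$, let the cost be quadratic with $Q\succcurlyeq0$ and $R\succ0$, and let $x^*$ minimize $J$.*

*(i) For every model and $L_0\le L\le T$, the plan satisfies $\sum_{t\le L}\|\hat x_t-x_t^*\|\lesssim(\mathrm{err}+T^{-1/5})L$.*

*(ii) The inputs in step 2 of Algorithm 1 lie in $\mathcal X$, and $\sum_{L<t\le2L}\|x_t-\hat x_t\|\lesssim L/K$.*

An *exponential sum of mass $M$* is a finite sum $f(u)=\sum\beta_\lambda\lambda^u$ with $\lambda\in\Lambda_\theta$ and $\sum|\beta_\lambda|\le M$. We call $F:[0,1]\to[-1,1]$ *$\alpha$-hidden with mass $M$* if

- $|F|\le T^{-1/2-c}$ on $[0,\alpha]$ and $F\ge0$ on $[\alpha,1]$, and
- $(F(t/T))_{0\le t<T}$ is the real part of an exponential sum of mass $M$.

**Lemma 3.3 (Hidden responses).** *For $\theta<\pi/2$, there are $\alpha$-hidden functions with each of the following sets of properties.*

*(i) $\alpha=(\log T)^{-q}$, mass $O(1)$, and $F\ge c$ on $[1/2,1]$.*

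*(ii) $\alpha=\Theta\big((\log\log T/\log T)^q\big)$, mass $1$, and $F\ge\alpha$ on $[1/2,1]$.*

*(iii) Any fixed $\alpha<\alpha^*$, mass $o(T^\gamma)$, and $F\ge c$ on $[1-c,1]$.*

*Proof of the upper bounds.* In Theorem 2.3 the outputs and $\sum\|g_u\|$ are bounded, so
$$|J(x)-J(x')|\lesssim\sum_t\|x_t-x'_t\|.\tag{1}$$
In particular, the failure event of Lemma 3.1 contributes $O(1)$ to the regret.

For Theorem 2.3(a), combine (1) with Lemmas 3.1(ii) and 3.2. The regret is at most a constant times
$$L_0+\sum_{2^j<K}2^jL_0\big(e^{-c2^j}+T^{-1/5}+1/K\big)+T\big(e^{-cK}+T^{-1/5}\big)\lesssim L_0 .$$
By strong convexity, it is enough to compute the plans to inverse-polynomial accuracy.

For Theorem 2.3(b), explore as in Lemma 3.1(i), and then follow the plan. Take $\ell$ to be a large constant times $T(\log\log T/\log T)^q$, so that $\mathrm{err}\lesssim1/\log T$. Then $|\hat J-J|\lesssim T/\log T$ uniformly, and the plan is $O(T/\log T)$-optimal. The inputs played differ from the plan in $O(\ell)$ steps, which costs $O(\ell)$ by (1).

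For Theorem 2.4(a), output the plan from Lemma 3.1(iii). For all inputs, the model's output sequence is within $O(T^{1/2-c})$ of the true one in $\ell_2$. Hence $|\hat J^{1/2}-J^{1/2}|\lesssim T^{1/2-c}$ uniformly. The claim follows because $\min J\le J(0)\lesssim T$. The merged system needs $n+2$ rollouts, which is $2n+2$ in the original notation. □

*Proof of the lower bounds.* We use scalar systems with noise variance $\sigma^2$, padded with zeros if $m$ or $n$ exceeds 1. Each term $\operatorname{Re}(\beta\lambda^u)$ is realized by a normal $2\times2$ block of $A$, or by a $1\times1$ block if $\lambda$ is real. We use separate blocks for $z$ and $g$.

Suppose that the mean outputs of two systems differ by $O(T^{-1/2-c})$ at each time $t\le\alpha T$, for all inputs. By the chain rule, $T^{1+o(1)}$ adaptive observations from those times have KL divergence $o(1)$. Their laws are therefore within total variation $1/2$. This gives Le Cam's bound: if every decision made from those observations has nonnegative losses on the two systems that sum to at least $E$, then one expected loss is at least $E/4$.

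*Quadratic cost.* Let $F$ be $\alpha$-hidden with mass $M$, and let $F\ge c_0$ on $[1-c_0,1]$ for a constant $c_0>0$. For a small constant $\kappa$, consider the two systems
$$z_t=\tfrac12,\qquad g_0=0,\qquad g_u=\pm\frac\kappa TF\Big(\frac{u-1}T\Big).$$
They have gain at most $\kappa M$. Let $G$ belong to the plus sign. The unconstrained minimizers are $\mp x^\circ$, where $x^\circ=(I+G^\top G)^{-1}G^\top z$.

Both $G$ and $G^\top$ have norm at most $\kappa$ on $\ell_\infty$. The Neumann series shows that $x^\circ$ is feasible and that $\|x^\circ-G^\top z\|_\infty\le\kappa^3$. For $t\le c_0T/2$,
$$(G^\top z)_t=\tfrac12\sum_{u\le T-t}g_u\ge\kappa\big(c_0^2/6-o(1)\big),$$
so $x^\circ_t\ge c$ for these $t$. Finally, $J_\pm(x)-\min J_\pm\ge\sum_t(x_t\pm x_t^\circ)^2$, and
$$(x_t+x^\circ_t)^2+(x_t-x^\circ_t)^2\ge2(x^\circ_t)^2 .$$
Summing over $t\le\min(\alpha,c_0/2)T$ gives regret $\Omega(\alpha T)$ on one trajectory. Summing over $t\le c_0T/2$ gives excess cost $\Omega(T)$ for a sequence learned from short rollouts.

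Lemma 3.3(i) now proves the lower bound in Theorem 2.3(a). Lemma 3.3(iii) proves Theorem 2.4(b) and the second claim of Proposition 2.5. When $\theta=0$ and $\gamma=1$, the coefficients of $g$ have absolute sum $o(1)$. Splitting each one evenly between $B$ and $C$ gives the unit norm bounds claimed in Section 2.

For the first claim of Proposition 2.5, take $F(u)=\max(0,-\cos\pi u)$. It vanishes on $[0,1/2]$ and has an absolutely summable Fourier series. By Carathéodory's theorem, finitely many terms match its $T$ samples with no larger mass. So it is $\frac12$-hidden with mass $O(1)$ for $\theta=\pi/2$.

*Lipschitz costs.* Take $F$ from Lemma 3.3(ii), and let $\tau=\lfloor\alpha T\rfloor$. Set $z_t=\pm F((t-1)/T)$, $g_0=0$ and $g_u=1/T$ for $u\ge1$. The gain is 1. Let
$$\mathsf{cost}_t(y,x)=|x|\,\mathbb 1\{t>\tau\}+|y|\,\mathbb 1\{t\ge T/2+1\}.$$
An input after time $\tau$ costs at least as much as it can save. With $X=\sum_{t\le\tau}x_t$, we thus have $J_\pm(x)\ge\sum_{t\ge T/2+1}|z_t+X/T|$, with equality if the later inputs vanish. In this sum $|z_t|\ge\alpha\ge|X|/T$. The excess cost is therefore at least $(\tau\pm X)/3$. These two losses sum to $2\tau/3$, which proves the lower bound in Theorem 2.3(b). □

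### 3.1 Learning the dynamics

Let $V=\{\zeta\ne0:|\arg\zeta|<\pi/2-\theta\}$. The map $\zeta\mapsto\zeta^p$ takes $V$ onto the right half-plane. On $V$, set $(e^{-s})^\zeta=e^{-s\zeta}$ and $0^\zeta=0$. An exponential sum is then analytic on $V$ and bounded by its mass. We need two consequences of classical approximation and potential theory.

**Lemma 3.4.** *Let $f$ be an exponential sum of mass $T^2$. On any interval $[a,2a]$ with $a\ge1$, it is within $T^{-5}$ of a polynomial of degree $O(\log T)$. Further, let $S_{t+1}-S_t=f(t)$, let $u\in[T^{1/5},T]$ be real, and let $\|\cdot\|_I$ be the $\ell_2$ norm over the integers in $[u/2,u+3]$. Then*
$$|f(u)|\lesssim\log T\,\big(u^{-1/2}\|f\|_I+T^{-3}\big),\qquad u|f(u)|\lesssim\log^3T\,\big(u^{-1/2}\|S\|_I+T^{-3}\big).$$

*Proof.* The sector $V$ contains an ellipse with foci $1,2$, and all its dilates. Bernstein's theorem says that a function bounded by $M$ and analytic in such an ellipse has degree-$r$ approximations on the focal interval with error $O(Me^{-cr})$ (Trefethen, 2013, Theorem 8.2). This gives the first claim.

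Take $a=\lceil(u+1)/2\rceil$, so that $u\in[a,2a-1]$ and $2a\le u+3$. A polynomial $P$ of degree $r$ satisfies Markov's inequality $\max|P'|\le2r^2\max|P|/a$ on $[a,2a]$. For $r=O(\log T)$, it follows that $|P|\ge\frac12\max|P|$ at $a/8r^2$ or more integers. Hence $\max|P|\le6ra^{-1/2}\|P\|_I$. Applying this to the approximant $P$ of $f$ gives the first inequality.

For the second, let $\tilde P$ be the polynomial with $\tilde P(t+1)-\tilde P(t)=P(t)$ and $\tilde P(a)=S_a$. It is within $T^{-4}$ of $S$ at the integers of $[a,2a]$. Bound $\max|\tilde P|$ as above, and use $|P(u)|\le\max|\tilde P'|$ with Markov's inequality. □

**Lemma 3.5 (Two constants).** *Let $f$ be analytic on $V$, with $|f|\le M$ on $V$ and $|f|\le\delta\le M$ on $(0,\ell]$. Then*
$$|f(\zeta)|\le M(\delta/M)^{\omega(\zeta)},\qquad\omega(\zeta)=\tfrac2\pi\operatorname{Re}\arcsin\big((\ell/\zeta)^p\big).$$
*If $|\arg\zeta|\le q\pi/4$, then $\omega(\zeta)\ge\frac1\pi\min\{1,(\ell/|\zeta|)^p\}$.*

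*Proof.* The function $\omega$ is bounded and harmonic on $V\setminus(0,\ell]$. It equals 1 on the slit and 0 on the boundary rays. So $\log|f|-\omega\log\delta-(1-\omega)\log M$ is subharmonic, bounded above, and has nonpositive upper limits at every boundary point other than $0$ and $\infty$. The extended maximum principle (Ransford, 1995) shows that it is nonpositive.

If $v=(\ell/\zeta)^p=\sin(a+ib)$, then $a\ge\sin a=\operatorname{Re}v/\cosh b\ge\operatorname{Re}v/\sqrt{1+|v|^2}$. This gives the last claim, since there $|\arg v|\le\pi/4$. □

*Proof of Lemma 3.1.* Let $\Delta y=\Delta z+\Delta Gx$ be the error of the fitted outputs on the data.

**Step 1: error on the data.** We show that, with probability at least $1-1/T$, every fit satisfies
$$\|\Delta y\|_2\le\log^2T.\tag{2}$$
The data arrive in at most $\log T$ batches, namely epochs or rollouts. The inputs of each batch are fixed before it starts. By Lemma 3.4 on dyadic intervals, all models are entrywise within $T^{-5}$ of a fixed space of piecewise polynomials of dimension $O(\log^2T)$. Their outputs on a batch therefore lie within $T^{-3}$ of a subspace of that dimension, which is determined before the batch's noise is drawn.

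Let $\mathcal U$ be the direct sum of these subspaces. By Gaussian concentration in each batch, with probability at least $1-1/T$ the projection of $\eta$ on $\mathcal U$ has norm $O(\log^{3/2}T)$, and $\|\eta\|\le T$.

Rounding the true eigenvalues to the net gives a feasible model whose outputs are within $O(T^{-4})$ of the truth. Let $v$ be the fitted outputs minus those of this model. Near-optimality of the fit gives
$$\|v\|^2\le2\langle\eta,v\rangle+\|v\|+1\lesssim\|v\|\log^{3/2}T+1,$$
and (2) follows.

From now on we fix one output coordinate and one input coordinate. Then $\Delta g_{u+1}=f(u)$ for an exponential sum $f$ with $\sum w(\lambda)|\beta_\lambda|\lesssim\Gamma$. Likewise, $\Delta z_{u+1}$ is an exponential sum of mass $O(1)$. Let $S_u=\sum_{i\le u}\Delta g_i$, with $S_u=\Delta g_u=0$ for $u<0$. The definition of $w$ gives the following fact.

(★) If the inputs before time $t_0$ have norm at most $X\ge1$, their contribution to $\Delta y_{t_0+u}$, together with $\Delta z_{t_0+u}$, is an exponential sum in $u\ge0$ of mass $O(\Gamma X)$.

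**Step 2: short lags.** We show that, for $\Gamma=O(T)$,
$$\sum_{u\le T^{1/4}}|\Delta g_u|\le T^{-1/9}.\tag{3}$$
By (2), the error on some block of the impulse probe has norm at most $T^{-1/4}\log^2T$. Put its impulse at time 0, and let $H=\lceil T^{3/8}\rceil$. By (★), $\Delta y_u=\varphi(H+u)+\Delta g_u$ for $|u|\le H$, where $\varphi$ has mass $O(T)$.

Let $h=\lfloor T^{1/4}\rfloor+1$. At each $u\in[0,h)$, take the 16th backward difference with step $h$. The term $\Delta g_u$ is unchanged. By Cauchy's estimate, the difference of $\varphi$ is $O(T(h/H)^{16})=O(1/T)$. So $(\Delta g_u)_{u<h}$ has $\ell_2$ norm $O(T^{-1/4}\log^2T)$, and Cauchy–Schwarz gives (3).

**Step 3: part (i).** By (2) and (★), the step probe gives an exponential sum $\varphi$ such that
$$\varphi\text{ has mass }T^{o(1)},\qquad\sum_{0\le u<2\ell}|\varphi(u)+S_{u-\ell}|^2\le T^{o(1)}.\tag{4}$$
This is the only property of the step probe that we use.

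Since $S_{u-\ell}=0$ for $u<\ell$, Lemma 3.4 gives $|\varphi|\le T^{-1/3}$ on $[\ell/4,\ell/2]$. Lemma 3.5, applied to $\varphi(\ell/4+\zeta)$, gives $|\varphi|\le T^{-c}$ on $[\ell,2\ell]$. Now (4) controls $S$, and Lemma 3.4 and (3) give
$$u|f(u)|\le T^{-c}\quad\text{for }T^{1/5}\le u\le\ell/2,\qquad\sum_{u\le\ell/2}|\Delta g_u|\le T^{-c}.\tag{5}$$

To reach the unobserved lags, consider
$$\Phi(\zeta)=\frac1{1+\zeta/T}\int_0^\zeta f(\ell/4+\zeta')\,d\zeta' .$$
For $\lambda=e^{-s}$ we have $|\int_0^\zeta\lambda^{\zeta'}d\zeta'|\le\min(|\zeta|,2/|s|)$ and $w(\lambda)\ge e^{-1}\min(T,1/|s|)$. Hence $|\Phi|\lesssim1$ on $V$. By (5), $|\Phi|\le T^{-c}$ on $(0,\ell/4]$. Apply Lemma 3.5, and then Cauchy's estimate on a disc of radius $cu$ around $u-\ell/4$. We obtain
$$|f(u)|\lesssim u^{-1}\exp\big(-c(\ell/u)^p\log T\big)\qquad\text{for }\ell/3\le u\le T .$$
Let $Y=(\ell/T)^p\log T$, so that $1\lesssim Y\le\log T$. Summing over dyadic ranges of $u$ gives
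$$\sum_{u<T}|\Delta g_u|\lesssim T^{-c}+\sum_{i\ge0}e^{-c2^{ip}Y}\lesssim e^{-cY}.$$

It remains to bound $\Delta z$. Since (5) holds for every entry, $\Delta z_t=\Delta y_t+O(T^{-c})$ for $t\le\ell/2$. By (2) and Lemma 3.4, the exponential sum representing $\Delta z$ is at most $T^{-c}$ on $[T^{1/5},\ell/4]$. Lemma 3.5, with the origin shifted to $\ell/8$, bounds it by $O(e^{-cY})$ on $[\ell/4,T]$.

**Step 4: part (ii).** The case $j=0$ is part (i). Otherwise, let $(L,2L]$ be the last epoch, and let $\nabla x_t=x_t-x_{t-b}$, with inputs extended by zero. The generating function of $\binom{i+k}{k}$ shows that $\nabla^{k+1}\xi=8^{-(k+1)}\rho$. Also $\nabla^{k+1}P=0$ and $(k+1)b\le L/2$.

Let $W=K8^{k+1}$. It follows that $x'=W\nabla^{k+1}x$ equals $\rho$ on $(3L/2,2L]$. Differences commute with convolution, so on this interval
$$W\nabla^{k+1}\Delta y=W\nabla^{k+1}\Delta z+\Delta Gx' .$$
Since $k=o(\log T)$, we have $W2^{k+1}=T^{o(1)}$. The left side thus has $\ell_2$ norm $T^{o(1)}$, by (2). On the right, the first term is an exponential sum of mass $T^{o(1)}$, and $x'$ is bounded by $T^{o(1)}$. By (★), property (4) holds with $\ell=\lfloor L/4n\rfloor$. Step 3 applies with $Y\gtrsim2^{jp}\ge2^j$.

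**Step 5: part (iii).** Let $\tau=\lfloor\alpha T\rfloor$. Subtracting the zero rollout from a step rollout gives $\sum_{u<\tau}|S_u|^2\le4\log^4T$. By Lemma 3.4,
$$|f(u)|\le T^{o(1)}u^{-3/2}\qquad\text{for }T^{1/5}\le u\le\tau-4 .$$
Together with (3), this shows that the observed lags contribute $T^{-c}$.

Let $a=T/\log T$. Since $|\lambda|^a\le w(\lambda)/a$, the function $f(a+\zeta)$ is bounded by $T^{\gamma-1+o(1)}$ on $V$. It is at most $T^{-3/2+o(1)}$ on $(0,\tau-4-a]$. Lemma 3.5 gives
$$\sum_{\tau-4\le u<T}|f(u)|\le T^{\gamma-(\gamma+1/2)\omega_0+o(1)},\qquad\omega_0=\tfrac2\pi\arcsin(\alpha^p).$$
The limiting exponent is negative exactly when $\alpha>\alpha^*$. Finally, the zero rollout and Lemma 3.4 bound the exponential sum representing $\Delta z$ by $T^{-c}$ on $[T^{1/5},\tau/2]$. Lemma 3.5 extends such a bound up to $T$. □

### 3.2 Local robustness of control to uncertainty in dynamics

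Strong convexity bounds the total deviation $\|\hat x-x^*\|_2$. We must also show that this deviation cannot concentrate at early times. We use a cutoff argument modeled on Caccioppoli's inequality from elliptic regularity.

*Proof of Lemma 3.2(i).* Let $v=\hat x-x^*$ and $y=Gv$, both extended by zero after time $T$. Let $\varepsilon=\mathrm{err}+T^{-1/5}$, and define
$$N_j(v)=\Big(2^{-j}\sum_{t\le2^j}\|v_t\|^2\Big)^{1/2}.$$
By causality and bounded gain, $N_j(y)\lesssim N_j(v)$. Below we consider only $j$ with $2^j\ge L_0$.

The constraint set is a product over time. The optimality conditions for $\hat x$ and $x^*$ can therefore be added at each $t$, giving
$$\langle v_t,(Rv+G^\top Qy)_t\rangle\le\langle v_t,r_t\rangle,\qquad r=-\Delta G^\top Q(\hat z+\hat G\hat x)-G^\top Q(\Delta z+\Delta G\hat x).\tag{6}$$
The first $\sqrt T$ entries of $\Delta z$ contribute $O(T^{1/4})$ to $r$ in $\ell_2$. The rest of $r$ is $O(\mathrm{err})$ in $\ell_\infty$. Thus $N_j(r)\lesssim\varepsilon$.

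Let $\psi_t$ equal 1 for $t\le2^j$ and 0 for $t\ge2^{j+1}$, and be linear in between. Multiply (6) by $\psi_t$ and sum. We have
$$(G(\psi v))_t=\psi_ty_t+\sum_{u\ge1}(\psi_{t-u}-\psi_t)g_uv_{t-u},$$
and $\sum\psi_ty_t^\top Qy_t\ge0$. Since $R\succ0$, we get
$$2^jN_j(v)^2\lesssim2^jN_{j+1}(v)\,\varepsilon+\sum_{u\ge1}\|g_u\|\min(1,2^{-j}u)\sum_{t\le2^{j+1}}\|v_t\|\,\|y_{t+u}\|.\tag{7}$$

The sequence $\bar g_u=\sum_\lambda\|C\Pi_\lambda B\||\lambda|^{u-1}$ is nonincreasing, dominates $\|g_u\|$, and has sum $O(1)$ over $u\le T$. Let $\mu_i=2^i\bar g_{2^i}$ if $2^i\le T$, and $\mu_i=0$ otherwise. Then $\sum_i\mu_i\lesssim1$. By Cauchy–Schwarz, the lags $u\in[2^i,2^{i+1})$ contribute to (7) at most a constant times
$$2^jN_{j+1}(v)\cdot\begin{cases}2^{i-j}\mu_i\,N_{j+2}(y)&\text{if }i\le j,\\ \mu_i\,N_{i+2}(y)&\text{if }i>j.\end{cases}$$

Set $\beta_j=\sum_{i\le j}2^{i-j}\mu_i$, so that $\beta_j\ge\mu_j$ and $\sum_j\beta_j\lesssim1$. Then (7) yields
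$$N_j(v)^2\lesssim N_{j+1}(v)\,Z_j,\qquad Z_j=\varepsilon+\sum_{i\ge j}\beta_iN_{i+2}(v).$$
The sequence $Z_j$ is nonincreasing, and $\sup_{i\ge j}N_i(v)$ is finite. Taking suprema gives $\sup_{i\ge j}N_i(v)\lesssim Z_j$. Hence
$$Z_j=Z_{j+1}+\beta_jN_{j+2}(v)\le(1+O(\beta_j))\,Z_{j+1}.$$
Since $Z_j\to\varepsilon$ and $\sum\beta_j\lesssim1$, we conclude that $N_j(v)\lesssim Z_j\lesssim\varepsilon$. Cauchy–Schwarz finishes the proof. □

*Proof of Lemma 3.2(ii).* The values of $P$ on $[L,2L]$ are convex combinations of values of $\hat x$. Only terms with $i\le2k+1$ contribute to $\xi_t$, and their binomial weights sum to $\binom{3k+2}{k+1}\le8^{k+1}$. So $P(t)$, $\xi_t$ and $x_t$ all lie in $\mathcal X$.

Next we show that the plan varies slowly. For $\lambda\in\Lambda_\theta$ we have $\sum_t|\lambda^{t+1}-\lambda^t|\le1/\cos\theta$. Hence $\sum_t\|\hat z_{t+i}-\hat z_t\|\lesssim i$. Delaying $\hat x$ by $i$ steps, with zeros at the start, therefore increases $\hat J$ by $O(i)$. Strong convexity gives
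$$\sum_t\|\hat x_{t-i}-\hat x_t\|^2\lesssim i .$$
Averaging over $i<L/K^2$ and using Cauchy–Schwarz gives $\sum_{L<t\le2L}\|\bar x_t-\hat x_t\|\lesssim L/K$.

The function $\bar x$ is $O(K^2/L)$-Lipschitz. Its Bernstein polynomial on an interval of length $L$ is therefore within $O(K^2/\sqrt k)=O(1/K)$ of it. Finally, $\|x_t-P(t)\|\lesssim1/K$. □

### 3.3 Constructing hidden responses

*Proof of Lemma 3.3.* Let $N\ge1$ and $\alpha\in(0,1)$. Let $P$ be a polynomial of degree $d$ with nonnegative coefficients. With $v=\zeta^p$, define
$$E(\zeta)=\frac{\cosh\big(N\arccos(\alpha^p/v)\big)}{\cosh(N\pi/2)},\qquad F(\zeta)=E(\zeta)\,\frac{v^2}{(1+v)^4}\,P\Big(\frac{1-v}{1+v}\Big).$$
Because $\cosh$ is even, the branch cut of $\arccos$ along $[1,\infty)$ disappears, and $E$ is analytic on $\overline V\setminus\{0\}$. On the closed right half-plane $0\le\operatorname{Re}\arccos\le\pi/2$, so $|E|\le1$. For real $u$, with $a(u)=\arcsin((\alpha/u)^p)$,
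$$|E(u)|\le2e^{-N\pi/2}\quad(u\le\alpha),\qquad\tfrac12e^{-Na(u)}\le E(u)\le2e^{-Na(u)}\quad(u\ge\alpha).\tag{8}$$

**The mass of $F$.** We claim that $(F(t/T))_{0\le t<T}$ is the real part of an exponential sum of mass
$$M\lesssim(1+d+N\alpha^p)\,P(1).\tag{9}$$
Let $H_\pm(r)=F(re^{\pm i(\pi/2-\theta)})$ for $r>0$, and let $H_\pm(r)=0$ otherwise. On these rays $v$ is imaginary, so the argument of $P$ has modulus 1. Also $|r\,\partial_rE|\le pN\alpha^pr^{-p}$. Therefore
$$|H_\pm(r)|+r|H'_\pm(r)|\lesssim(1+d+N\alpha^pr^{-p})\,P(1)\,\frac{r^{2p}}{(1+r^{2p})^2}.$$
Since $p\ge1$, the $L^2$ norms of $H_\pm$ and $H_\pm'$ are bounded by the right side of (9). By Plancherel and Cauchy–Schwarz, so are the $L^1$ norms of the Fourier transforms of $H_\pm$.

For $u>0$, write $F(u)$ by Cauchy's formula over the boundary of $V$. For $\zeta=re^{\pm i(\pi/2-\theta)}$, substitute
$$\frac1{u-\zeta}=e^{\pm i\theta}\int_0^\infty\exp(-se^{\pm i\theta}u)\,e^{\pm isr}\,ds .$$
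Fubini's theorem gives
$$F(u)=\sum_\pm\int_0^\infty m_\pm(s)\exp(-se^{\pm i\theta}u)\,ds,\qquad|m_\pm(s)|=\frac1{2\pi}\Big|\int H_\pm(r)e^{\pm isr}dr\Big| .$$
This extends to $u=0$ by continuity. At $u=t/T$, it is a mixture of sequences $\lambda^t$ with $\lambda\in\Lambda_\theta$. The vectors $(\operatorname{Re}(\beta\lambda^t))_{t<T}$ with $|\beta|\le1$ and $\lambda\in\Lambda_\theta$ form a compact set. Carathéodory's theorem thus makes the mixture finite without increasing its mass, proving (9).

**Parts (i) and (ii).** Take $P=1$ and $N=\log T$. By (8), $|F|\le2T^{-\pi/2}$ on $[0,\alpha]$. If $\alpha\le1/2$, then $F\gtrsim\exp(-\pi2^{p-1}N\alpha^p)$ on $[1/2,1]$. Choosing $N\alpha^p=1$ proves (i).

For (ii), choose $N\alpha^p=q\log\log T/(\pi2^p)$. Then $F\gtrsim(\log T)^{-q/2}$ on $[1/2,1]$, and the mass is $O(\log\log T)$. After division by this mass bound, $F$ still exceeds $\alpha$ there.

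**Part (iii).** The function $E$ grows rapidly after $\alpha$, so we choose $P$ to flatten it. Let $a_1=a(1)$. The condition $\alpha<\alpha^*$ says that $a_1<\pi\gamma/(1+2\gamma)$. So there is a constant $\nu>0$ with
$$\nu a_1<\gamma,\qquad\nu(\pi/2-a_1)>1/2.\tag{10}$$
Take $N=\nu\log T$ and
$$\Psi(\varrho)=\exp\Big(N\arcsin\Big(\alpha^p\,\frac{1+\varrho}{1-\varrho}\Big)\Big).$$
This is a composition of power series with nonnegative coefficients. Its Taylor series therefore has nonnegative coefficients, and converges on $[0,\varrho_0]$, where $\varrho_0=(1-\alpha^p)/(1+\alpha^p)$. As $u$ ranges over $[\alpha,1]$, the point $\varrho=(1-u^p)/(1+u^p)$ ranges over $[0,\varrho_0]$, and $\Psi(\varrho)=e^{Na(u)}$.

There is a constant $c_1=c_1(\alpha,p)$ with $\Psi(r)\le e^{N(a_1+c_1r)}$ for $r\le\varrho_0/2$. Fix a small such $r$, and let $P$ be the Taylor polynomial of $\Psi$ of degree $d=\lceil c_1Nr\rceil$.

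Since $0\le P\le\Psi$ on $[0,\varrho_0]$, (8) gives $0\le F\le1$ on $[\alpha,1]$. For $0\le\varrho\le r/e$, the Taylor remainder is at most $e^{-d-1}\Psi(r)\le\Psi(\varrho)/e$. So (8) also gives $F\ge c$ on an interval $[1-c,1]$. Finally,
$$P(1)\le r^{-d}\Psi(r)\le r^{-1}\,T^{\nu a_1+\nu c_1r(1+\log(1/r))}.$$
Choose $r$ small enough to preserve the strict inequalities in (10). Then (9) gives mass $o(T^\gamma)$. On $[0,\alpha]$, (8) gives $|F|\le2T^{-\nu\pi/2}P(1)\le T^{-1/2-c}$. □

## 4 Conclusion

Without process noise, a symmetric or sectorial system can be controlled over a longer horizon than it has been observed for, whatever its hidden dimension and spectral gap. For bounded gain we have found the minimax regret up to constants. For polynomial gain we have found the exact critical rollout length.

The results are asymptotic in $T$, and we have not optimized the constants. The constant in Lemma 3.2, in particular, is exponential in a polynomial of the gain. The optimal dependence on the gain and on the number of inputs remains open, as does the extension to feedback against process noise.

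## A Merging pairs of steps

This appendix justifies the reduction in Section 2. For even $T$, treat $(x_{2t-1},x_{2t})$ as one input and $(y_{2t-1},y_{2t})$ as one observation. The result is an LDS with horizon $T/2$, the same initial state, and matrices
$$A'=A^2,\qquad B'=\begin{pmatrix}AB&B\end{pmatrix},\qquad C'=\begin{pmatrix}C\\CA\end{pmatrix},\qquad D'=\begin{pmatrix}D&0\\CB&D\end{pmatrix}.$$
Its eigenvalues $\lambda^2$ lie in $\Lambda_\theta$, and the weight of $\lambda^2$ is at most $w(\lambda)$. Moreover,
$$\|C'\Pi_\lambda B'\|\le2\|C\Pi_\lambda B\|,\qquad\|C'\Pi_\lambda h_1\|\le\sqrt2\|C\Pi_\lambda h_1\|,\qquad\|D'\|\le\sqrt2\|D\|+\sum_\lambda\|C\Pi_\lambda B\| .$$
So the bounds in Definition 2.2 become at most $3\Gamma$ and $2$. The input set is a product of two unit balls. Quadratic costs remain quadratic, with $R\succ0$ preserved, and convex Lipschitz costs remain convex and Lipschitz.

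If $T$ is odd, use horizon $T+1$, which at most doubles the gain. In Theorem 2.3, the extra step changes the regret by $O(1)$. In Theorem 2.4, decrease $\alpha$ slightly, fit the model for horizon $T+1$, and plan with its first $T$ steps.
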